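\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{ass}{Assumption}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{\bf A short proof of the limiting sampling distribution for multi-type branching processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Individuals are drawn from a late generation of a supercritical multi-type branching process, and the composition of each one's family is recorded. A theorem of Contador and Hanlon states that, near the origin, the characteristic function of these observations approaches that of an i.i.d.\ sample from a size-biased mixture of the offspring distributions. We give a short proof under the same assumptions. It rests on one tangent line inequality, which shows both that siblings are rarely sampled and that the sample is close in total variation to a conditionally i.i.d.\ one. The original statement leaves the neighborhood of the origin unspecified, although the dimension grows. We prove it on $L_1$ balls of every radius, and show by example that it can fail on $L_p$ balls for every $p>1$. We also determine exactly when the i.i.d.\ approximation holds in total variation.
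\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that a population evolves as a supercritical branching process with finitely many types, and that all we see of it is a random sample from one generation. For each sampled individual we learn how many children of each type its parent had. Large families are overrepresented in such data, and the observations are dependent. Contador and Hanlon \cite{ch}, extending the one-type work of Maki and McDunnough \cite{mm}, approximate the data by an i.i.d.\ sample from a size-biased mixture of the offspring distributions. The purpose of this paper is to give a short proof of their main result \cite[Theorem 4]{ch}. The same argument gives their results on siblings and on samples of fixed size \cite[Theorems 2 and 3]{ch}.

The only earlier proof that we know is the one in \cite{ch}. It first bounds the probability of sampling siblings, using a comparison with deterministic families, the Vandermonde identity and a truncation. It then expands the law of the sample over all assignments of types to the parents, and estimates a product of ratios of binomial coefficients in each term. We replace both stages by a single lower bound on the probability of an outcome. No matching upper bound is needed, because the two laws being compared both have total mass one.

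The ingredients have precedents. One-sided comparison is the classical way to relate sampling with and without replacement \cite{freedman,df}. Our comparison law picks a parent in proportion to its mean number of children and then size-biases its family, which is the usual recipe for size-biasing an independent sum \cite[Section 4]{ag}. The exact probability from which we start is an analogue of the Barouch--Kaufman formula for size-biased permutations \cite[Proposition 1]{pt}. The role of the second eigenvalue in Sections \ref{sec:tv} and \ref{sec:ex} goes back to Kesten and Stigum \cite{ks2}, and is known in respondent-driven sampling from \cite{rohe,yhrr}. For one-type processes in continuous time, \cite{bht} studies samples so large that the probability of shared ancestors need not vanish.

We now fix notation. Vectors are rows, $\mathbb{N}=\{0,1,\ldots\}$, and, as in \cite{ch}, $|\cdot|$ is the $L_1$ norm. Other $L_p$ norms are written $\|\cdot\|_p$. For laws on a countable set, $\dtv(P,Q)=\sup_A\{Q(A)-P(A)\}=\frac12\sum_x|P(x)-Q(x)|$. Two characteristic functions differ at every point by at most twice the total variation distance of their laws.

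There are $l\geq2$ types. Individuals reproduce independently, and one of type $i$ has an offspring vector $\bm Y^{(i)}$ with mass function $p_i$ on $\mathbb{N}^l$. The vector $\bm Z_n$ counts the types in generation $n$, with $|\bm Z_0|=1$. The reproduction matrix $M$ has rows $\E\bm Y^{(i)}$. From generation $n$ we draw an ordered uniform sample of $r_n\geq1$ individuals without replacement. We observe $\bm X=(\bm X_1,\ldots,\bm X_{r_n})$, where $\bm X_j$ is the offspring vector of the parent of the $j$th individual, and we write $\mathcal L(\bm X)$ for its law. Let
\[
D_n=\{\text{the sampled individuals have $r_n$ distinct parents}\}.
\]
If $|\bm Z_n|<r_n$, we give $\bm X$ an arbitrary value and say that $D_n$ fails. The following assumptions are those of \cite{ch}, and are in force throughout.

\begin{ass}\label{ass:1}
For every $i$, $p_i(\bm 0)=0$ and $\P(|\bm Y^{(i)}|=1)<1$.
\end{ass}

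\begin{ass}\label{ass:2}
Some power of $M$ has only positive entries, and the largest eigenvalue of $M$ is $\rho>1$.
\end{ass}

\begin{ass}\label{ass:3}
We have $r_n^2\rho^{-n}\to0$, and there are constants $C,K$ with $\E|\bm Y^{(i)}|^2\leq C$ and $\E|\bm Y^{(i)}|^{-1}\leq K$ for every $i$.
\end{ass}

By the Perron--Frobenius theorem there is a unique vector $\bm b$ with positive entries such that $\bm bM=\rho\bm b$ and $|\bm b|=1$. The one result on branching processes that we quote is the Kesten--Stigum theorem, on which \cite{ch} also relies. Since extinction is impossible and second moments are finite, it takes the following form.

\begin{thm}[\cite{ks1}; see also \cite{klpp}]\label{thm:ks}
There is a random variable $W$ such that, almost surely, $0<W<\infty$ and $\rho^{-n}\bm Z_n\to W\bm b$.
\end{thm}

Section \ref{sec:sib} states the lower bound and its consequences for siblings. Section \ref{sec:main} contains the main theorem, Section \ref{sec:ex} gives an example that limits how far it can be strengthened, and Section \ref{sec:disc} concludes. The proofs are in Appendix \ref{sec:proof}. Sections \ref{pf:lem}--\ref{pf:main} make up the whole proof of the main theorem.

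\section{Sampling different families}\label{sec:sib}

\subsection{A lower bound for one generation}

Given the parent generation, the natural approximation to the law of one observation is the mass function
\begin{equation}\label{eq:q}
q_n(\bm u)=\frac{|\bm u|}{|\bm Z_{n-1}M|}\sum_{i=1}^l Z_{n-1,i}\,p_i(\bm u),\qquad \bm u\in\mathbb{N}^l.
\end{equation}
It is the expected number of individuals who would report $\bm u$, divided by the expected size of generation $n$.

\begin{lem}\label{lem:key}
For every $n\geq1$ and every $A\subset(\mathbb{N}^l)^{r_n}$,
\[
\P(\bm X\in A,\,D_n\mid\bm Z_{n-1})\geq q_n^{\otimes r_n}(A)-\frac{2Cr_n^2}{|\bm Z_{n-1}|}.
\]
\end{lem}

\subsection{Siblings and conditional independence}

Taking $A$ to be the whole space in Lemma \ref{lem:key} bounds the probability of siblings. Dropping $D_n$ instead bounds a total variation distance.

\begin{thm}\label{thm:sib}
Let $\varepsilon_n=\E\min\{1,2Cr_n^2/|\bm Z_{n-1}|\}$. Then
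\[
\P(D_n^c)\leq\varepsilon_n\qquad\text{and}\qquad
\dtv\bigl(\mathcal L(\bm X),\E[q_n^{\otimes r_n}]\bigr)\leq\varepsilon_n.
\]
Moreover, $\varepsilon_n\to0$ and $\varepsilon_n\leq2Cr_n^2K^{n-1}$.
\end{thm}

In particular $\P(D_n)\to1$, and $\rho^{\alpha n}r_n^{-2}\P(D_n^c)\to0$ for $0<\alpha<-\log_\rho K$. These are the two assertions of \cite[Theorem 2]{ch}.

\section{Asymptotic sampling distribution}\label{sec:main}

\subsection{The size-biased limit}

Replacing $\bm Z_{n-1}$ in \eqref{eq:q} by its limiting direction $\bm b$ gives the mass function
\[
p_S(\bm u)=\frac{|\bm u|}{\rho}\sum_{i=1}^l b_i\,p_i(\bm u).
\]
Since every $b_i$ is positive, $q_n$ vanishes wherever $p_S$ does. We measure the effect of the replacement by
\[
\delta_n=\sup_{\bm u:\,p_S(\bm u)>0}\left|\frac{q_n(\bm u)}{p_S(\bm u)}-1\right|.
\]
For $\bm t=(\bm t_1,\ldots,\bm t_{r_n})\in\mathbb{R}^{l\times r_n}$, with norm $|\bm t|=\sum_j|\bm t_j|$, let $\phi_n(\bm t)=\E e^{-\ii\langle\bm t,\bm X\rangle}$. Let $\phi(\bm t)$ be the corresponding characteristic function of $p_S^{\otimes r_n}$.

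\begin{thm}[Main theorem]\label{thm:main}
Under Assumptions \ref{ass:1}--\ref{ass:3}, $\delta_n\to0$ almost surely, and the following hold.
\begin{itemize}
\item[i)] For every $R>0$,
\[
\sup_{|\bm t|<R}|\phi_n(\bm t)-\phi(\bm t)|\to0.
\]
\item[ii)] If $\sqrt{r_n}\,\delta_n\to0$ in probability, then $\dtv(\mathcal L(\bm X),p_S^{\otimes r_n})\to0$. In that case the convergence in i) is uniform on all of $\mathbb{R}^{l\times r_n}$.
\end{itemize}
\end{thm}

Part i) proves \cite[Theorem 4]{ch}, which asserts uniform convergence on an open neighborhood of the origin. Part ii) applies whenever $r_n$ is constant, so it contains \cite[Theorem 3]{ch}.

When $r_n\to\infty$ the shape of the neighborhood matters. The statement in \cite{ch} does not specify it, and the argument given there claims a bound valid for all $\bm t$. That stronger claim is false under Assumptions \ref{ass:1}--\ref{ass:3} alone. Section \ref{sec:ex} shows that the $L_1$ ball in i) cannot be replaced by an $L_p$ ball with $p>1$, however small its fixed radius.

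\subsection{Convergence in total variation}\label{sec:tv}

The next result is not needed for Theorem \ref{thm:main}. It shows that the condition in part ii) is exact, and gives a way to check it. Let $\lambda<\rho$ be the largest modulus of an eigenvalue of $M$ other than $\rho$.

\begin{thm}\label{thm:tv}
We have $\dtv(\mathcal L(\bm X),p_S^{\otimes r_n})\to0$ if and only if $\sqrt{r_n}\,\delta_n\to0$ in probability. Both hold if
\begin{equation}\label{eq:gap}
r_n(\gamma/\rho)^{2n}\to0\quad\text{for some }\gamma>\max\{\lambda,\sqrt\rho\}.
\end{equation}
\end{thm}

If $\lambda<\rho^{3/4}$, then \eqref{eq:gap} with $\gamma=\rho^{3/4}$ is already part of Assumption \ref{ass:3}. For any $\lambda$, it holds when $r_n$ grows subexponentially, as does the choice $r_n=n^2$ in the simulations of \cite{ch}. In these cases every limit law for a statistic of an i.i.d.\ sample from $p_S$ holds also for the same statistic of $\bm X$.

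\section{Example: Strongly inherited types}\label{sec:ex}

We use the symmetric two-state Markov chain on the binary tree, a standard example of second eigenvalue effects. Fix $\theta\in(0,1)$ and start from one individual of type $1$. Every individual has two children, each of which independently keeps the type of its parent with probability $(1+\theta)/2$ and otherwise takes the other type. Then
\[
M=\begin{pmatrix}1+\theta&1-\theta\\1-\theta&1+\theta\end{pmatrix},\qquad
\rho=2,\qquad\lambda=2\theta,\qquad p_S=\frac{p_1+p_2}{2},
\]
and Assumptions \ref{ass:1}--\ref{ass:3} hold as soon as $r_n^22^{-n}\to0$.

\begin{prop}\label{prop:ex}
In this process, suppose that $r_n^22^{-n}\to0$ and $r_n^{1-1/p}\theta^n\to\infty$, where $1<p\leq2$. Then there are points $\bm t^{(n)}\in\mathbb{R}^{2\times r_n}$ such that
\[
\|\bm t^{(n)}\|_p\to0\qquad\text{and}\qquad
\liminf_{n\to\infty}|\phi_n(\bm t^{(n)})-\phi(\bm t^{(n)})|>0.
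\]
Moreover, for $\bm U_n=r_n^{-1}\sum_j\bm X_j/|\bm X_j|$, the sequence $\sqrt{r_n}(\bm U_n-\bm b)$ is not tight.
\end{prop}

Such sample sizes exist whenever $\theta>2^{-(1-1/p)/2}$. For instance, $\theta=0.9$ and $r_n=\lceil1.3^n\rceil$ work for $p=2$. The case $p=2$ also covers $2<p\leq\infty$, since then $\|\cdot\|_p\leq\|\cdot\|_2$. For $p=2$ the condition on $\theta$ reads $\lambda>\rho^{3/4}$, so the exponent $3/4$ in Section \ref{sec:tv} cannot be increased. The last assertion shows that the asymptotic normality of $\bm U_n$ stated in \cite[Theorem 6]{ch} needs an additional hypothesis, such as \eqref{eq:gap}.

The example also locates the step that fails in the proof of \cite[Theorem 4]{ch}. There, $|\phi(\bm t)-\E(1_{D_n}e^{-\ii\langle\bm t,\bm X\rangle})|$ is bounded by $(\sum_{\bm u}e^{1-|\bm u|}p_S(\bm u))^{r_n}$. At $\bm t=\bm0$ in our example this would give $\P(D_n^c)\leq e^{-r_n}$. But $r_n$ grows geometrically, and the first two individuals drawn are already siblings with probability $1/(2^n-1)$.

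\section{Conclusions}\label{sec:disc}

The i.i.d.\ approximation to a family-size sample has two sources of error. The first comes from sampling a finite generation. It is at most a constant times $r_n^2/|\bm Z_{n-1}|$, and one convexity bound controls it for any number of types. The second comes from replacing the type proportions of the parents by their limit. Assumptions \ref{ass:1}--\ref{ass:3} make the first error vanish in total variation, and they make the second vanish for characteristic functions on $L_1$ balls. The second vanishes in total variation exactly when $\delta_n$ is negligible compared with $r_n^{-1/2}$, which can fail if types are strongly inherited.

\appendix
\section{Proofs of the results}\label{sec:proof}

Throughout the appendix we write $r=r_n$, $N=|\bm Z_{n-1}|$ and $\mu=|\bm Z_{n-1}M|$. Every individual has a child, so $\mu\geq N$.

\subsection{Proof of Lemma \ref{lem:key}}\label{pf:lem}

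\begin{proof}
Work conditionally on $\bm Z_{n-1}$. Label the parents $1,\ldots,N$ and let $\bm Y_1,\ldots,\bm Y_N$ be their independent offspring vectors, so that $\mu=\sum_k\E|\bm Y_k|$. Let $I_j$ be the parent of the $j$th sampled individual. We compare $(I_j,\bm X_j)_{j\leq r}$ with the product law
\[
Q(\omega)=\prod_{j=1}^r\frac{|\bm u_j|\,\P(\bm Y_{k_j}=\bm u_j)}{\mu},\qquad\omega=(k_j,\bm u_j)_{j\leq r}.
\]
Under $Q$, each $\bm u_j$ has law $q_n$, and $k_j=k$ with probability $\E|\bm Y_k|/\mu$.

Fix $\omega$ with $Q(\omega)>0$ and with $k_1,\ldots,k_r$ distinct. Put $s=\sum_j|\bm u_j|$ and
\[
T=s+\sum_{k\notin\{k_1,\ldots,k_r\}}|\bm Y_k|,\qquad\text{so that}\quad T\geq r\quad\text{and}\quad\E T\leq s+\mu.
\]
The outcome $\omega$ occurs when, for each $j$, parent $k_j$ has offspring vector $\bm u_j$ and the $j$th draw is one of these $|\bm u_j|$ children. Generation $n$ then has size $T$, and $T$ is independent of $\bm Y_{k_1},\ldots,\bm Y_{k_r}$. Hence
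\[
\P\bigl((I_j,\bm X_j)_{j\leq r}=\omega\bigr)
=Q(\omega)\,\E\frac{\mu^r}{T(T-1)\cdots(T-r+1)}
\geq Q(\omega)\,\E\bigl[(T/\mu)^{-r}\bigr]
\geq Q(\omega)\Bigl(1-\frac{rs}{\mu}\Bigr),
\]
where the last step is the tangent line inequality $x^{-r}\geq1-r(x-1)$ for $x>0$. Summing over all such $\omega$ with $(\bm u_1,\ldots,\bm u_r)\in A$ gives
\begin{align*}
\P(\bm X\in A,\,D_n)
&\geq q_n^{\otimes r}(A)-Q(k_1,\ldots,k_r\text{ are not distinct})-\frac r\mu\,\E_Q s\\
&\geq q_n^{\otimes r}(A)-\binom r2\sum_{k=1}^N\frac{(\E|\bm Y_k|)^2}{\mu^2}-r^2\sum_{k=1}^N\frac{\E|\bm Y_k|^2}{\mu^2}.
\end{align*}
Each of the two sums is at most $CN/\mu^2\leq C/N$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sib}}

\begin{proof}
Lemma \ref{lem:key} remains true when its error term is capped at $1$. Taking expectations,
\[
\P(\bm X\in A,\,D_n)\geq\E[q_n^{\otimes r}(A)]-\varepsilon_n\qquad\text{for every }A,
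\]
which gives both displayed bounds. By Theorem \ref{thm:ks} and Assumption \ref{ass:3}, $r^2/N\to0$ almost surely, so $\varepsilon_n\to0$ by bounded convergence.

For the rate we bound a harmonic moment, as \cite{ch} does. Convexity of $1/x$ gives $|\bm Z_n|^{-1}\leq N^{-2}\sum_{k=1}^N|\bm Y_k|^{-1}$. Thus $\E|\bm Z_n|^{-1}\leq K\,\E|\bm Z_{n-1}|^{-1}$, and by induction $\E N^{-1}\leq K^{n-1}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{pf:main}

\begin{proof}
Both $q_n$ and $p_S$ are combinations of the nonnegative functions $|\bm u|p_i(\bm u)$, with coefficients $Z_{n-1,i}/\mu$ and $b_i/\rho$ respectively. By Theorem \ref{thm:ks}, $\bm Z_{n-1}/\mu\to\bm b/|\bm bM|=\bm b/\rho$. Therefore
\begin{equation}\label{eq:delta}
\delta_n\leq\max_i\left|\frac{\rho Z_{n-1,i}}{\mu b_i}-1\right|\to0\quad\text{almost surely.}
\end{equation}

i) Write $\hat q_n$ and $\hat p_S$ for the characteristic functions of $q_n$ and $p_S$. For $\bm v\in\mathbb{R}^l$,
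\[
|\hat q_n(\bm v)-\hat p_S(\bm v)|
=\Bigl|\sum_{\bm u}\bigl(e^{-\ii\langle\bm v,\bm u\rangle}-1\bigr)\bigl(q_n(\bm u)-p_S(\bm u)\bigr)\Bigr|
\leq\delta_n|\bm v|\sum_{\bm u}|\bm u|\,p_S(\bm u)\leq C\delta_n|\bm v|.
\]
For complex numbers of modulus at most one, $|\prod_jz_j-\prod_jw_j|\leq\sum_j|z_j-w_j|$. So by Theorem \ref{thm:sib}, whenever $|\bm t|<R$,
\[
|\phi_n(\bm t)-\phi(\bm t)|
\leq2\varepsilon_n+\E\Bigl|\prod_{j=1}^r\hat q_n(\bm t_j)-\prod_{j=1}^r\hat p_S(\bm t_j)\Bigr|
\leq2\varepsilon_n+\E\min\{2,CR\delta_n\}.
\]
The right side does not depend on $\bm t$ and tends to zero by bounded convergence.

ii) We use the standard chi-square bound for product laws. Under $p_S$, the ratio $q_n/p_S$ has mean $1$ and second moment at most $1+\delta_n^2$. Under $p_S^{\otimes r}$, the ratio $q_n^{\otimes r}/p_S^{\otimes r}$ therefore has mean $1$ and variance at most $e^{r\delta_n^2}-1$. By Theorem \ref{thm:sib} and the Cauchy--Schwarz inequality,
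\[
\dtv\bigl(\mathcal L(\bm X),p_S^{\otimes r}\bigr)
\leq\varepsilon_n+\E\,\dtv\bigl(q_n^{\otimes r},p_S^{\otimes r}\bigr)
\leq\varepsilon_n+\E\min\bigl\{1,(e^{r\delta_n^2}-1)^{1/2}\bigr\}\to0.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:tv}}

\begin{proof}
The ``if'' direction is Theorem \ref{thm:main} ii). For the converse, suppose that the distance tends to zero. By Theorem \ref{thm:sib},
\begin{equation}\label{eq:mix}
\dtv\bigl(\E[q_n^{\otimes r}],p_S^{\otimes r}\bigr)\to0.
\end{equation}
Along a subsequence on which $r$ is bounded, \eqref{eq:delta} gives the conclusion, so we may assume that $r\to\infty$.

Fix $\bm u$, and put $x=p_S(\bm u)$ and $x_n=q_n(\bm u)$. Under $q_n^{\otimes r}$, the statistic $r^{-1/2}\sum_j(1_{\{\bm u_j=\bm u\}}-x)$ has characteristic function
\[
e^{-\ii\tau\sqrt r(x_n-x)}\Bigl(1-\frac{\tau^2x_n(1-x_n)}{2r}+O(r^{-3/2})\Bigr)^r,\qquad\tau\in\mathbb{R}.
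\]
The second factor has modulus at most one and converges almost surely to $e^{-\tau^2x(1-x)/2}>0$. This is also the limit of the characteristic function under $p_S^{\otimes r}$. Thus \eqref{eq:mix} forces $\E e^{-\ii\tau\sqrt r(x_n-x)}\to1$ for every $\tau$. By L\'evy's continuity theorem, $\sqrt r\,(q_n(\bm u)-p_S(\bm u))\to0$ in probability.

On the support of $p_S$, the function $q_n/p_S-1$ lies in the span of the $l$ fixed functions $|\bm u|p_i(\bm u)/p_S(\bm u)$, which are bounded by $\rho/b_i$. An element of this finite-dimensional space is determined by its values on some fixed finite set. The maximum modulus on that set is then a norm, and is equivalent to the supremum norm. Hence $\sqrt r\,\delta_n\to0$ in probability.

Now assume \eqref{eq:gap}. Let $\bm1=(1,\ldots,1)$ and $\Pi=\mathrm{Id}-\bm1^\top\bm b$, so that $\bm b\Pi=\bm0$ and $\bm Z_n\Pi=\bm Z_n-|\bm Z_n|\bm b$. By the Perron--Frobenius theorem, $M^k=\rho^k\bm a^\top\bm b+O(\gamma^k)$ for a fixed vector $\bm a$, so $M^k\Pi=O(\gamma^k)$. Given $\bm Z_{k-1}$, the vector $\bm\xi_k=\bm Z_k-\bm Z_{k-1}M$ is a sum of independent centered offspring vectors. Thus $\E\|\bm\xi_k\|_2^2\leq C\,\E|\bm Z_{k-1}|=O(\rho^k)$. With $\bm\xi_0=\bm Z_0$ we have $\bm Z_n=\sum_{k=0}^n\bm\xi_kM^{n-k}$, and so
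\[
\E|\bm Z_n\Pi|=O\Bigl(\sum_{k=0}^n\rho^{k/2}\gamma^{n-k}\Bigr)=O(\gamma^n).
\]
For $\bm e=\bm Z_{n-1}\Pi$ we have $\rho\bm Z_{n-1}-\mu\bm b=\rho\bm e-(\bm eM\bm1^\top)\bm b$. Since $\mu\geq N$, \eqref{eq:delta} gives $\delta_n\leq c|\bm e|/N$ for a constant $c$. Hence
\[
\sqrt r\,\delta_n\leq c\sqrt r\,(\gamma/\rho)^n\cdot\frac{|\bm e|}{\gamma^n}\cdot\frac{\rho^n}{N}.
\]
The first factor tends to zero, the second has bounded mean, and the third has a finite almost sure limit by Theorem \ref{thm:ks}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:ex}}

\begin{proof}
Take $n$ large enough that $r\leq2^n$. Since $p\leq2$, the hypothesis gives $r\theta^{2n}\to\infty$, and hence $2\theta^2>1$.

The sequence $L_n=(Z_{n,1}-Z_{n,2})/(2\theta)^n$ is a martingale with mean $1$. Given the past, the $2^n$ types in generation $n$ are independent, so the $n$th increment has variance at most $2^n(2\theta)^{-2n}=(2\theta^2)^{-n}$. Thus $\sup_n\E L_n^2<\infty$. Put
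\[
V_n=\frac1{r\theta^n}\sum_{j=1}^r\frac{X_{j,1}-X_{j,2}}2.
\]
Given the whole process, the summands are drawn without replacement from $2^n$ numbers in $[-1,1]$ whose average is $\theta^nL_n$. Such draws have nonpositive covariances, so $V_n$ has conditional mean $L_n$ and conditional variance at most $1/(r\theta^{2n})$. Consequently $\E V_n=1$ and $\E V_n^2\leq B$ for a constant $B$. Under $p_S^{\otimes r}$, the same statistic has mean $0$ by symmetry, and variance at most $1/(r\theta^{2n})\to0$.

Let $\eta=1/B$, and let all $r$ components of $\bm t^{(n)}$ equal $\eta(2r\theta^n)^{-1}(1,-1)$. Then
\[
\langle\bm t^{(n)},\bm X\rangle=\eta V_n,\qquad
\|\bm t^{(n)}\|_p=\frac{\eta}{(2r)^{1-1/p}\theta^n}\to0,\qquad
\phi(\bm t^{(n)})\to1.
\]
On the other hand, $|e^{-\ii y}-1+\ii y|\leq y^2/2$ gives $|\phi_n(\bm t^{(n)})-1+\ii\eta|\leq\eta^2B/2=\eta/2$. Hence $|\phi_n(\bm t^{(n)})-1|\geq\eta/2$, which proves the first assertion.

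Finally, the Cauchy--Schwarz inequality gives $1=\E V_n\leq\frac12+\{B\,\P(V_n>\frac12)\}^{1/2}$, so $\P(V_n>\frac12)\geq1/(4B)$. Since $\sqrt r\,\theta^n\to\infty$, the sequence $\sqrt r\,(U_{n,1}-U_{n,2})=\sqrt r\,\theta^nV_n$ is not tight. As $b_1=b_2$, neither is $\sqrt r\,(\bm U_n-\bm b)$.
\end{proof}

\end{document}
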